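\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Optimal Adaptive Network Formation\\ When Types Cannot Be Recovered}
\author{Claude}
\date{Autonomous unpublished manuscript}

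\begin{document}
\maketitle

\begin{abstract}
\noindent
A planner pairs agents of unknown type over several batches, observes only the outcome of each pair, and must give every agent the same workload. Existing limit experiments for this problem describe batches so informative that the types might as well be observed. This paper determines what the planner can achieve when the types stay uncertain. We study a weighted stochastic block model with any number of types, binary or Gaussian outcomes, workloads of order $d\to\infty$, and arbitrary complementarities of order $d^{-1/2}$.

We prove an \textit{asymptotic representation theorem} that covers every adaptive policy. In the limit, each agent emits one Gaussian signal about her type per batch. Its precision depends on what is currently known about all her past and present partners, and is selected by an explicit variational principle. Conversely, every limit process of this kind can be implemented, given prior signals of arbitrarily small precision. This yields an exact formula for the optimal network output as that precision vanishes. After a negligible pilot, the same output is attainable without knowing the type shares or the complementarities.
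\end{abstract}

\section{Introduction}
Managers, teachers and platforms repeatedly decide who interacts with whom. Each assignment produces output, and it also produces evidence about the two people involved. Xu and Zhou (2025) model this as a batched bandit on a weighted stochastic block model (WSBM). They propose to design policies by first replacing the network with a simpler \textit{limit experiment}.

In their asymptotics, and in those of the sequel (Xu and Zhou, 2026), a single batch allows estimation to proceed as if the types were observed. Regret per interaction in later batches then vanishes, so the limit does not say how to trade learning about people against current output. Yet in the simulations of Xu and Zhou (2025), 22\% and 33\% of agents are mislabeled after one batch, and 8\% and 15\% after six. How much can the best policy produce when this uncertainty does not go away?

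We answer this question in the regime where a workload of $d$ tasks carries a bounded amount of information about an agent's type. Theorem~\ref{thm:rep} identifies the limit experiment. It is a control problem for the distribution of beliefs in the population, and its solutions describe exactly the networks that adaptive policies can form. Theorem~\ref{thm:value} deduces the optimal output and shows that ignorance of the model parameters costs nothing. We impose no rank, separation or assortativity condition, and $d$ may grow arbitrarily slowly with the number of agents.

The difficulty is that nobody's type is ever known. The workload constraint rules out building a reference group of thoroughly tested agents, so each outcome must be interpreted through uncertain partners. The posterior does not factorize, and old outcomes become more informative as more is learned about the partners involved. Moreover, the next network can be any function of the past noise. The interpolation arguments used for fixed networks resample or remove that noise, which would here change the later networks. Our main technical result is that an adaptively generated posterior nevertheless behaves as though it were determined by its marginals and the past networks.

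\subsubsection*{Related literature}
Hirano and Porter (2023) give representation theorems for batched experiments with a finite-dimensional parameter, and Xu and Zhou (2025, 2026) apply them to the production parameters. Here the unknown has one coordinate per agent. Team formation under particular production rules is studied by Johari et al.\ (2018) and Eichhorn et al.\ (2022). In Johari et al.\ (2021), the types on one side of the market are known. For block models with adaptive queries, Yun and Prouti\`ere (2014) and Basu et al.\ (2026) study recovery of the types. Giraud et al.\ (2019) obtain regret rates, up to constants, for two communities.

Exact formulas at our signal strength are known for networks chosen in advance (Barbier et al., 2016; Lelarge and Miolane, 2019; Chen et al., 2022; Guionnet et al., 2022). The potential below is a dynamic version of their replica formula. Manoel et al.\ (2017) treat a stream of independent designs in which only marginals are carried forward. These formulas do not allow the design to respond to outcomes.

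Several ideas in the proofs are borrowed. The use of convexity and monotone gradients follows Chen et al.\ (2022). Removing correlations with a little side information goes back to Montanari (2008); see also Eldan (2020). The reduction to Gaussian outcomes is as in Krzakala et al.\ (2016). That recentered free energies concentrate strongly enough for a union bound over centers is an insight of Subag (2018), obtained there by a different method. The operator limit in Appendix~\ref{app:rep} is in the spirit of Backhausz and Szegedy (2022).

Section~\ref{sec:model} states the problem and Section~\ref{sec:limit} defines its limit. Section~\ref{sec:results} gives the results, Section~\ref{sec:alg} the policy, and Section~\ref{sec:example} an example. Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\section{Online Network Formation}\label{sec:model}
\subsection{Setup}
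Agents $i=1,\dots,n$ have i.i.d.\ types $Z_i$, coded as coordinate vectors in $\mathbb R^K$. Their mean $\pi$ lies in the interior of the simplex $\Delta$. In batch $t=1,\dots,T$ the planner chooses a simple $d_t$-regular graph $G_t$, where $nd_t$ is even. Pairs may be repeated across batches. Given the types and the past, the edges $ij\in G_t$ yield independent outcomes $Y_{t,ij}$ with densities
\[
\exp\{\theta_{ij}y-\mathsf k(\theta_{ij})\},\qquad \theta_{ij}=Z_i^\top hZ_j/\sqrt d,
\]
relative to a known base law with cumulant function $\mathsf k$. The complementarity matrix $h$ is any symmetric $K\times K$ matrix. The base law has mean zero and variance one, and it is either normal or boundedly supported. Binary outcomes are covered after standardization.

\begin{assumption}[Local Complementarities]\label{ass}
The integers $K$ and $T$ are fixed. As $n\to\infty$, we have $d\to\infty$, $d/n\to0$ and $d_t/d\to\tau_t\in(0,\infty)$.
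\end{assumption}

This includes the logarithmic workloads of Xu and Zhou (2025). Like them, we allow prior information on individuals. At the outset the planner sees independent signals $\sqrt\eta\,Z_i+\mathcal N(0,I)$ of precision $\eta\ge0$. We will let $\eta$ tend to zero.

\subsection{Network Formation as an Optimization Problem}
A \textit{policy} chooses $G_t$ as an arbitrary, possibly randomized, function of the prior signals and earlier outcomes. Its \textit{composition} records the expected share of each type pair in each batch:
\[
\psi_{n,t}=\frac1{nd_t}\,\E\sum_{ij\in G_t}\big(Z_iZ_j^\top+Z_jZ_i^\top\big),\qquad \psi_n=(\psi_{n,t})_{t\le T}.
\]
With $\ip{\cdot,\cdot}$ the trace inner product, its normalized \textit{output} is
\begin{equation}\label{eq:out}
\frac1{n\sqrt d}\,\E\sum_{t}\sum_{ij\in G_t}Y_{t,ij}=\frac12\sum_t\tau_t\ip{h,\psi_{n,t}}+o(1),
\end{equation}
because $\mathsf k'(\theta)=\theta+O(\theta^2)$. Let $V_n(\eta)$ be the supremum of the output over all policies, including those that know $(\pi,h)$.

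\section{The Limit Experiment}\label{sec:limit}
Take a belief $m\in\Delta$ and a positive semidefinite matrix $p$. Let $m^p$ be the random posterior of $Z\sim m$ after observing $p^{1/2}Z+\mathcal N(0,I)$, and put
\[
q(m,p)=\mathrm{Cov}(m^p),\qquad F(m,p)=\int_0^1\ip{p,q(m,sp)}\,\mathrm ds .
\]

In the limit the population is a probability space, whose points represent agents. It carries $\sigma$-fields $\cG_1\subset\dots\subset\cG_T$. Here $\cG_t$ is what the planner can use about an agent in batch $t$, including labels that she assigns at random. The network in batch $t$ is a self-adjoint, positivity-preserving operator $\sA_t$ on $L^2$, with $\sA_t1=\tau_t$ and range in $L^2(\cG_t)$. One reads $\sA_tu/\tau_t$ as the average of $u$ over an agent's partners. For example, $\sA_tu=\tau_t\E u$ is random pairing. Operators act entrywise on vectors and matrices, and $\sB_t=\sA_1+\dots+\sA_t$.

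Given $\cG_t$-measurable beliefs $M_{t-1}$ and a bounded, $\cG_t$-measurable, positive semidefinite precision $P$, write $q_t(P)=q(M_{t-1},P)$ and define the \textit{potential}
\[
\Phi_t(P)=\E\Big[F(M_{t-1},P)+\big\langle h\big\{\sA_t[M_{t-1}M_{t-1}^\top]+\tfrac12\sB_t[q_t(P)]\big\}h-P,\ q_t(P)\big\rangle\Big].
\]

\begin{definition}\label{def}
A \emph{plan} consists of such $\sigma$-fields, networks $\sA_t$, beliefs $M_0=\pi,M_1,\dots,M_{T-1}$ and precisions $P_1,\dots,P_{T-1}$ satisfying the following for each $t<T$.
\begin{itemize}
\item[(a)] Given $\cG_t$, the belief $M_t$ has the law of $m^p$ with $(m,p)=(M_{t-1},P_t)$.
\item[(b)] $P_t=h\{\sA_t[M_{t-1}M_{t-1}^\top]+\sB_t[q_t(P_t)]\}h$.
\item[(c)] As $x\downarrow0$, $\ \sup_P\{\Phi_t(P)+x\,\E\tr q_t(P)\}=\Phi_t(P_t)+x\,\E\tr q_t(P_t)+o(x)$.
\end{itemize}
Its composition is $\psi_t=\tau_t^{-1}\E[M_{t-1}(\sA_tM_{t-1})^\top]$, $t\le T$.
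\end{definition}

Condition (a) is Bayesian updating from one Gaussian signal. Summing (b) over batches gives
\begin{equation}\label{eq:cum}
P_1+\dots+P_t=\sum_{s\le t}h\,\sA_s[M_tM_t^\top]\,h .
\end{equation}
Thus every partner, however long ago, contributes precision according to what is known about her \textit{now}. This equation can have several solutions. Condition (c) says that $P_t$ maximizes the potential, with ties resolved toward more information.

\section{Asymptotic Results}\label{sec:results}
\subsection{Asymptotic Representation}
\begin{theorem}\label{thm:rep}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] If $\eta=\eta_n\to0$, then for any sequence of policies, every limit point of $\psi_n$ is the composition of a plan.
\item[(ii)] For every plan and every fixed $\eta>0$, there are policies whose compositions converge to that of the plan.
\end{itemize}
Both parts remain true if the parameters vary with $n$ and converge to $(\pi,h)$.
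\end{theorem}

Part (i) allows the planner to repeat successful pairs, close triangles, form cliques, or use any feature of the joint posterior. None of these devices takes her outside the set of plans. The proof also shows that the empirical distribution of the agents' belief paths, computed with vanishing extra information, converges along subsequences to that of a random plan.

The proof handles adaptivity as follows. A posterior recentered at its own marginals belongs to an exponential family whose sufficient statistic has mean close to zero. Moving the outcomes by a Euclidean distance of about $\sqrt n$ then changes it by only $o(n)$ in relative entropy. By concentration of measure, such a move takes each batch to a typical data set. The probability of failure is small enough for a union bound over all belief profiles. We do this one batch at a time, so no union bound over networks is needed.

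\subsection{Optimal Network Output}
Define
\begin{equation}\label{eq:V}
V^*(\pi,h)=\sup_{\text{plans}}\ \frac12\sum_{t=1}^T\E\big[M_{t-1}^\top h\,\sA_tM_{t-1}\big].
\end{equation}

\begin{theorem}\label{thm:value}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] The supremum in \eqref{eq:V} is attained, and
\[
\lim_{\eta\downarrow0}\liminf_{n\to\infty}V_n(\eta)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}V_n(\eta)=V^*(\pi,h).
\]
\item[(ii)] Fix $\eta>0$, and allow a pilot in which $o(n)$ agents perform one task each. There is a sequence of policies, not depending on $(\pi,h)$, whose output has lower limit at least $V^*(\pi,h)$ at every $(\pi,h)$.
\end{itemize}
\end{theorem}

In particular, $V^*$ bounds every policy that starts without prior information, including the Hybrid Greedy-Thompson algorithm of Xu and Zhou (2025). By part (ii), the entire first-order regret is due to uncertainty about individuals.

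\section{Online Network Formation Algorithm}\label{sec:alg}
Fix a plan and an accuracy $\delta>0$. Choose finite-valued labels $c_T,c_{T-1},\dots,c_1$, in this order, with $c_t$ being $\cG_t$-measurable. Take $c_t$ so fine that $M_{t-1}$, $P_t$ (if $t<T$), and the conditional law of $(c_{t+1},\dots,c_T)$ given $\cG_t$ are each within $\delta$ in $L^1$ of a function of $c_t$. Put $X_t=(c_1,\dots,c_t)$ and call its values of positive probability \textit{cells}. Then
\begin{equation}\label{eq:cells}
\E\big|\E[u\mid\cG_s]-\E[u\mid X_s]\big|\le2\delta\quad\text{for all $s$ and all $u=u(X_T)$ with $|u|\le1$.}
\end{equation}

The planner uses her prior signals in small pieces. The signal on agent $i$ is equivalent to the endpoint of a path $U_i(x)=xZ_i+W_i(x)$, $0\le x\le\eta$, where $W_i$ is a Brownian motion. She simulates this path with a Brownian bridge and reads increments as needed.

\medskip\noindent\textbf{Plan-Tracking Policy.} Choose small $\sigma_t>0$ and set $m_{0,i}=\pi$. For $t=1,\dots,T$:
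\begin{itemize}
\item[1)] \textit{Sorting.} Split the current groups into subgroups indexed by the cells $c$ of $X_t$, with sizes $n\PP(X_t=c)$ up to rounding. Choose the assignment $c(i)$ to minimize $\sum_i|m_{t-1,i}-\E[M_{t-1}\mid X_t=c(i)]|$.
\item[2)] \textit{Network formation.} Link agents in cells $c,c'$ independently with probability
\[
\frac{d_t\,\E[1_c\,\sA_t1_{c'}]}{\tau_t\,n\,\PP(c)\,\PP(c')}.
\]
Change as few edges as possible to make the graph $d_t$-regular.
\item[3)] \textit{Updating.} Draw $x_t$ uniformly from $[\sigma_t,2\sigma_t]$ and read the next increment, of length $x_t$, of every $U_i$. Let $m_t$ be the posterior mean of $Z$ given all outcomes and all increments read so far.
\end{itemize}
Letting $\delta$ and the $\sigma_t$ tend to zero slowly gives Theorem~\ref{thm:rep}(ii).

\section{An Example with Two Types}\label{sec:example}
Let $K=2$, $\pi=(\frac12,\frac12)$ and $h=\lambda vv^\top$, where $v=(1,-1)^\top$ and $\lambda>0$. Like types work well together, and neither type is better on average. Random pairing has limiting output zero.

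\begin{corollary}\label{cor}
In this model, $V^*>0$ if and only if $\lambda^2(\tau_1+\dots+\tau_{T-1})>1$.
\end{corollary}

At or below the threshold, no adaptive policy improves on random pairing to first order. Above it, the planner gains even if $\lambda^2\tau_t\le1$ for every $t$, in which case no batch would be informative by itself. The gain then comes from reinterpreting old outcomes, as in \eqref{eq:cum}.

The limit also measures the cost of sampling types from beliefs. Put $u=v^\top M_{T-1}$. In the last batch, pairing agents with equal beliefs earns $\frac12\lambda\tau_T\E u^2$. Pairing at random among agents with equal \textit{sampled} types earns only $\frac12\lambda\tau_T(\E u^2)^2$, since the mean of $u$ given the sampled type is $\pm\E u^2$.

\section{Conclusion}\label{sec:conc}
When types cannot be recovered, batched adaptive network formation reduces to the control of a Gaussian belief process, and \eqref{eq:V} is its optimal output. The result is statistical. The policy uses exact posterior means and the optimization over plans is infinite-dimensional, so we make no claim of computational efficiency. At exactly $\eta=0$ we prove only the upper bound. Attainability in that case, convergence rates, and turnover in the agent pool remain open.

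\appendix
\section{Proofs}\label{app}
Appendix~\ref{app:hopf} computes the effect of one batch on a class of \textit{regular} priors, which need not be product measures. Appendix~\ref{app:reg} gives conditions under which an adaptive posterior is close to a regular prior. Appendix~\ref{app:dyn} combines the two by induction on batches. The theorems follow by passing to the limit.

\subsection{Preliminaries}
Throughout, $n$ is large. Constants $C$ depend only on $K$, $T$, the $\tau_t$, the base law, a compact set containing $(\pi,h)$, and a constant $L\ge1$ fixed in Appendix~\ref{app:dyn}.

A \textit{weight matrix} is a symmetric $n\times n$ matrix with zero diagonal, entries in $[0,C/d]$ and row sums at most $C$. Examples are $A_t$, the adjacency matrix of $G_t$ divided by $d$, and $B_t=A_1+\dots+A_t$. A \textit{profile} $r=(r_i)_{i\le n}$ is an array of positive semidefinite $K\times K$ matrices of norm at most $C$. Inequalities between profiles hold agentwise in the semidefinite order. We write $\ip{r,q}=\sum_i\ip{r_i,q_i}$, $\tr q=\sum_i\tr q_i$, $\|q\|_1$ for the sum of trace norms, and $|\cdot|$ for the Euclidean norm.

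A random variable $J$ is \textit{negligible} if it takes at most $\exp(Cnd^{-1/4})$ values. It may depend on the types and the data in any way. If $Z\sim Q$, we write $Q_J$ for the law of $Z$ given $J$. An array is \textit{nearly negligible} if it is within $Cd^{-1/4}\sqrt n$ of a negligible one.

\begin{lemma}\label{lem:net}
If $A$ is a fixed weight matrix and $w$ is any random array with bounded entries, then $Aw$ is nearly negligible.
\end{lemma}
\begin{proof}
We have $\|A\|_{\rm op}\le C$ and $\tr A^2\le Cn/d$. So at most $Cnd^{-1/2}$ eigenvalues exceed $d^{-1/4}$ in modulus. Take a $d^{-1/4}\sqrt n$-net of the ball of radius $C\sqrt n$ in the span of their eigenvectors.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $Z$ have any law, let $D$ be any data, and put $m=\E[Z\mid D]$. Suppose that further signals $U_i=\sqrt\sigma Z_i+\mathcal N(0,I)$, $\sigma\le1$, satisfy $\E|\E[Z\mid D,U]-m|^2\le\beta n$. If $I(Z;J\mid D)\le\gamma n$ with $\gamma\ge d^{-1/4}$, then for every weight matrix $A$,
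\[
\E\big|\E[Z\mid D,J]-m\big|^2+\sum_{i,j}A_{ij}\E\big|\E[Z_iZ_j^\top\mid D,J]-m_im_j^\top\big|^2\le Cn(\beta+\gamma/\sigma)^{1/2}.
\]
\end{lemma}
\begin{proof}
We may assume $\beta+\gamma/\sigma\le1$. Take the noise in $U$ independent of everything else. The derivative of the information in $\sigma$ is half the minimum mean squared error, which is nonincreasing. Hence
\[
\tfrac\sigma2\,\mathrm{mmse}(Z\mid D,U)\le I(Z;U\mid D)\le\gamma n+I(Z;U\mid D,J)\le\gamma n+\tfrac\sigma2\,\mathrm{mmse}(Z\mid D,J).
\]
So the first term is at most $(\beta+2\gamma/\sigma)n$.

Next let $Z'$ be an independent copy of $Z$ given $(D,J)$, and put $w_i=(Z_i-m_i)^\top(Z'_i-m_i)$. Then
\[
\sum_{i,j}A_{ij}\E\big|\E[(Z_i-m_i)(Z_j-m_j)^\top\mid D,J]\big|^2=\E\ip{w,Aw}.
\]
Replace $Aw$ by a negligible $J'$, using Lemma~\ref{lem:net}. In $\E\ip{w,J'}$ we may replace $Z$ by $\E[Z\mid D,J,Z',J']$. Since $I(Z;J,Z',J'\mid D)\le C\gamma n$, the first bound and Cauchy--Schwarz finish the proof.
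\end{proof}

\paragraph{Auxiliary experiments.} Fix a center $\mu\in\Delta^n$ and $b\in\{0,\mu\}$, and put
\[
g_{ij}(z)=(z_i-\mu_i+b_i)^\top h(z_j-\mu_j+b_j)-b_i^\top hb_j .
\]
The choice $b=\mu$ describes an actual batch, and $b=0$ a recentered one. The experiment $S=(A,r,\kappa)$ reveals, independently given $Z$:
\begin{itemize}
\item[-] $\sqrt{A_{ij}}\,g_{ij}(Z)+\mathcal N(0,1)$ for each $i<j$;
\item[-] $r_i^{1/2}(Z_i-\mu_i)+\mathcal N(0,I)$ for each $i$;
\item[-] a bit with mean $\kappa_i^\top Z_i$ for each $i$, where $\kappa_i\in[\frac14,\frac34]^K$.
\end{itemize}
The \textit{null} law consists of standard normals and fair bits. Let $\Psi_Q(S)$ be twice the relative entropy of the law of the data, when $Z\sim Q$, with respect to the null. It is $O(n)$. Omitted components of $S$ are uninformative. We write $S+S'$ for the union of two conditionally independent experiments, under which Gaussian precisions add.

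The mutual information of a linear Gaussian channel with arbitrary bounded input is concave in the signal-to-noise matrix. Its gradient is half the expected posterior covariance $\Sigma$, and its Hessian is $-\frac12\E[\Sigma\otimes\Sigma]$ (Reeves et al., 2018; see also Chen et al., 2022, Section~2). Consequently $\Psi_Q$ is convex in $(A,r)$. With $D$ the data and $m=\E[Z\mid D]$,
\begin{equation}\label{eq:grad}
\partial_{A_{ij}}\Psi_Q=\E\big(\E[g_{ij}(Z)\mid D]\big)^2,\qquad \nabla_{r_i}\Psi_Q=\E(m_i-\mu_i)(m_i-\mu_i)^\top .
\end{equation}
By Jensen's inequality, these derivatives are nondecreasing in $(A,r)$. We write $\nabla$ for $\nabla_r$. For $-I\le w\le I$ and $r\ge\alpha I$, monotonicity gives
\begin{equation}\label{eq:sand}
0\le\Psi_Q(S+\alpha w)-\Psi_Q(S)-\alpha\ip{w,\nabla\Psi_Q(S)}\le\alpha\tr\big[\nabla\Psi_Q(S+\alpha I)-\nabla\Psi_Q(S-\alpha I)\big].
\end{equation}

Suppose $dA$ is an adjacency matrix. We may then replace the Gaussian edge observations by outcomes with parameter $(b_i^\top hb_j+g_{ij}(Z))/\sqrt d$, the null being $g=0$. This changes $\Psi_Q$ by $O(n/\sqrt d)$. Indeed, by the chain rule an edge of either kind contributes $d^{-1}\E(\E[g_{ij}\mid\text{other data}])^2+O(d^{-3/2})$, so we can exchange edges one at a time.

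\begin{lemma}\label{lem:change}
Let $\PP$ be the law of $(Z,D)$ under a prior $\nu$ and an experiment $S$, with either kind of edge observation. Let $\ell(D)$ be twice the log-likelihood ratio of $D$ against the null. Let $\QQ$ be a law of $(Z,D)$ with $Z$-marginal $Q$ and $\KL(\QQ\|\PP)\le xn$. Then, up to errors $O((\sqrt x+x)n)$, for every further experiment $S'$,
\[
\E_\QQ\ell=\Psi_Q(S),\qquad \E_\QQ\Psi_{\QQ(\cdot\mid D)}(S')=\Psi_Q(S+S')-\Psi_Q(S).
\]
\end{lemma}
\begin{proof}
The function $\ell$ is $C\sqrt n$-Lipschitz in the Gaussian observations. It changes by at most $C$ with each bit and by at most $C/\sqrt d$ with each bounded outcome. Given $Z$, it is therefore sub-Gaussian under $\PP$ with variance proxy $Cn$. By the entropy inequality, $\E_\QQ\ell$ is within $C\sqrt x\,n$ of $\E_Q\E_\PP[\ell\mid Z]$. This last quantity equals $\Psi_Q(S)$ minus twice the relative entropy between the data laws under $Q$ and $\nu$, which is at most $xn$.

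For the second claim, apply the first to $S+S'$, generating the new data afresh from $Z$, and subtract. The difference of the two log-likelihood ratios is that of the new data under the prior $\PP(\cdot\mid D)$. Replacing this prior by $\QQ(\cdot\mid D)$ changes the expectation by at most $2xn$.
\end{proof}

Take $\QQ=\PP(\cdot\mid J)$ with $J$ negligible and average over $J$. For $S'$ depending on $J$, this gives
\begin{equation}\label{eq:J}
\E\big[\Psi_{\nu_J}(S+S')\big]-\Psi_\nu(S)=\E\,\Psi_{\PP(\cdot\mid D,J)}(S')+O(nd^{-1/8}),
\end{equation}
where we used $\E\Psi_{\nu_J}(S)=\Psi_\nu(S)+2I(J;D)$.

\paragraph{The finite potential.} Let $F_i(p_i)$ be the value of $\Psi$ for the single agent $i$ with prior $\mu_i$ and experiment $(p_i,\kappa_i)$, and let $q(p)_i=\nabla F_i(p_i)$. For fair bits these are $F(\mu_i,p_i)$ and $q(\mu_i,p_i)$. Define
\begin{gather*}
\xi_B(q)=\sum_{i<j}B_{ij}\tr(hq_ihq_j),\qquad \nabla_i\xi_B(q)=\sum_jB_{ij}hq_jh,\\
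\Phi(p)=\xi_B(q(p))+\ip{r-p,q(p)}+\sum_iF_i(p_i),\qquad H_B(r,\kappa)=\sup_{p\ge0}\Phi(p).
\end{gather*}
The function $H_B$ is nonnegative and nondecreasing in $B$. The map $\nabla\xi_B$ preserves order. Since $\xi_B$ is quadratic,
\begin{equation}\label{eq:mid}
\xi_B(q)-\xi_B(q')=\big\langle\nabla\xi_B\big(\tfrac{q+q'}2\big),\,q-q'\big\rangle .
\end{equation}

\begin{lemma}\label{lem:sol}
Some maximizer $p$ of $\Phi$ satisfies $p=r+\nabla\xi_B(q(p))$.
\end{lemma}
\begin{proof}
Given $p$, Brouwer's theorem provides a bounded $p'$ with $p'=r+\nabla\xi_B((q(p)+q(p'))/2)$. By \eqref{eq:mid} and convexity,
\[
\Phi(p')-\Phi(p)=\sum_i\big[F_i(p'_i)-F_i(p_i)-\ip{p'_i-p_i,\nabla F_i(p_i)}\big]\ge0 .
\]
So the supremum is attained. If $p$ is a maximizer, then each $F_i$ is affine between $p_i$ and $p_i'$. Its positive semidefinite Hessian then annihilates $p_i'-p_i$ along the segment. Hence $q(p')=q(p)$, and $p'$ is the required maximizer.
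\end{proof}

We call such a maximizer a \textit{solution}. For a solution, $q(p)$ is a subgradient of $H_B$ at $r$. Since solutions are bounded, $H_B(r,\kappa)$ is $C$-Lipschitz in each $r_i$, $\kappa_i$ and $\mu_i$. The same is true of $\Psi_Q(r,\kappa)$.

\subsection{Adding a Batch to a Regular Prior}\label{app:hopf}
Fix $\eps\in[d^{-1/4},1/3]$. The symbol $\omega$ denotes a \textit{modulus} $\omega(x)=(\log1/\eps)^Cx^{1/C}$ with $C\ge1$. Its constant may grow from line to line, and may depend on the moduli in the hypotheses. Note that $\omega(\eps)\to0$ as $\eps\to0$. The bounds below are trivial when the argument of $\omega$ exceeds one.

Call $(\mu,B)$ \textit{subcritical} if $H_B(\sigma I)\le n(\omega(\eps)+L\sigma^2)$ for all $\sigma\in[0,1]$. Call a prior $\nu$ \textit{regular} for $(\mu,B)$ if $(\mu,B)$ is subcritical and, for all priors $Q$ and all $s=(r,\kappa)$,
\begin{equation}\label{eq:reg}
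|\Psi_Q(s)-H_B(s)|\le n\,\omega\big(\eps+\KL(Q\|\nu)/n\big).
\end{equation}
Each use of Proposition~\ref{prop:hopf} needs \eqref{eq:reg} for a range of $r$ that is larger by a constant. There are boundedly many uses, so we start with a sufficiently large range.

The product prior $\nu=\otimes_i\mu_i$ is regular for $(\mu,0)$ on any bounded range. Indeed, $H_0(s)=\sum_iF_i(r_i)$ by convexity, and $H_0(\sigma I)\le n\sigma^2$. In the proof of Lemma~\ref{lem:change}, $\E_\PP[\ell\mid Z]$ is then a sum of $n$ bounded independent terms with total mean $H_0(s)$. Hoeffding's lemma and the entropy inequality give \eqref{eq:reg}.

We also need the following fact. If $x\ge\eps$ and $\Psi_Q(\sigma I)\le n(x+L\sigma^2)$ for all $\sigma\le1$, then for every weight matrix $A$,
\begin{equation}\label{eq:cent}
|\E_QZ-\mu|^2+\sum_{i,j}A_{ij}\big|\E_QZ_iZ_j^\top-\mu_i\mu_j^\top\big|^2\le n\,\omega(x).
\end{equation}
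To see this, take $\sigma=\sqrt x/2$. Convexity gives $\tr\nabla\Psi_Q(\sigma I)\le\Psi_Q(2\sigma I)/\sigma\le C\sqrt x\,n$. Now use \eqref{eq:grad} and Lemma~\ref{lem:stab} with trivial $D$ and $J$.

\begin{proposition}\label{prop:hopf}
Let $\nu$ be regular for $(\mu,B)$, let $A$ be a weight matrix, and put $r^A_i=\sum_jA_{ij}hb_jb_j^\top h$. For all $Q$, $r$ and $\kappa$,
\[
\big|\Psi_Q(A,r,\kappa)-H_{A+B}(r+r^A,\kappa)\big|\le n\,\omega\big(\eps+\KL(Q\|\nu)/n\big).
\]
\end{proposition}
\begin{proof}
Fix $\kappa$ and suppress it. Let $x=\eps+\KL(Q\|\nu)/n$, and write $\approx$ and $\gtrsim$ for relations that hold up to $n\omega(x)$. We have $\E\KL(Q_J\|\nu)=\KL(Q\|\nu)+I(Z;J)$. So \eqref{eq:reg} and \eqref{eq:cent} give $\gamma=\omega(x)\ge\eps$ such that, for every negligible $J$,
\begin{equation}\label{eq:gam}
\E\sup_s|\Psi_{Q_J}(s)-H_B(s)|+\E|\E[Z\mid J]-\mu|^2\le\gamma n .
\end{equation}
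We may assume $\gamma$ is small. Put $N=\lceil\gamma^{-1/10}\rceil$, $\sigma=N^{-2}$, $\delta=N^{-3}$ and $\zeta_A(q)=\xi_A(q)+\ip{r^A,q}$. Call $S=(A_0,r_0)$ \textit{stable} if $r_0\ge\sigma I$ and
\[
\tr[\nabla\Psi_Q(S+\sigma I)-\nabla\Psi_Q(S-\sigma I)]\le4n/N .
\]

\textit{Step 1: a tangent inequality.} Let $S$ be stable, with data $D$ and posterior mean $m$. Put $a_i=m_i-\mu_i$ and $R_i=a_ia_i^\top$. Let $J$ be negligible, and let $S'=(A',r')$ with $A'$ fixed and $r'$ depending on $J$. We claim that
\begin{equation}\label{eq:exp}
\delta^{-1}\big[\E\Psi_{Q_J}(S+\delta S')-\Psi_Q(S)\big]\approx\E\big[\zeta_{A'}(R)+\ip{r',R}\big].
\end{equation}
By \eqref{eq:J}, the left side is $\approx$ an average over $\alpha\in[0,\delta]$ of the derivatives \eqref{eq:grad} in direction $S'$. These are computed given $D$, $J$ and the data of $\alpha S'$. The last two carry information at most $C\delta n$. By Lemma~\ref{lem:stab}, the average is $\approx\E[\sum_{i<j}A'_{ij}g_{ij}(m)^2+\ip{r',R}]$.

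Now expand $g_{ij}(m)=a_i^\top ha_j+a_i^\top hb_j+b_i^\top ha_j$. The three squares sum to $\zeta_{A'}(R)$. The cross terms have the form $\sum_iw_i^\top a_i$, where $w$ is a bounded function of $D$ that is nearly negligible by Lemma~\ref{lem:net}. Replace $w$ by a negligible function $J'$ of $D$. Then $\E\ip{J',a}=\E\ip{J',\E[Z\mid J']-\mu}\approx0$ by \eqref{eq:gam}. This proves \eqref{eq:exp}.

Convexity gives $(1+\delta)\Psi_{Q_J}(S+\delta S')\le\Psi_{Q_J}(S+\delta S)+\delta\Psi_{Q_J}((1+\delta)S')$. Applying \eqref{eq:exp} in the directions $S'$ and $S$, we obtain
\begin{equation}\label{eq:tan}
\E\Psi_{Q_J}(S')\gtrsim\Psi_Q(S)+\E\big[\zeta_{A'}(R)-\zeta_{A_0}(R)+\ip{r'-r_0,R}\big].
\end{equation}

\textit{Step 2: stable experiments without a network.} Let $S=(0,u)$ be stable, and put $\bar q=\nabla\Psi_Q(u)=\E R$. If $q'$ is a subgradient of $H_B$ at $u$, then \eqref{eq:sand} with $\alpha=\sigma$ and \eqref{eq:gam} give
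\begin{equation}\label{eq:sub}
\|q'-\bar q\|_1\le4n/N+2\gamma n/\sigma\approx0 .
\end{equation}
For a negligible profile $w=w(J)$, \eqref{eq:gam} gives $\E\Psi_{Q_J}(u+\delta w)=\E\Psi_Q(u+\delta w)+O(\gamma n)$. Comparing \eqref{eq:exp} with \eqref{eq:sand} yields $\E\ip{w,R-\bar q}\approx0$. Take $w$ close to $\nabla\xi_A((R+\bar q)/2)$ and use \eqref{eq:mid}. This gives
\begin{equation}\label{eq:conc}
\E\zeta_A(R)\approx\zeta_A(\bar q).
\end{equation}

\textit{Step 3: a monotone iteration.} Given a profile $q$, set $u^0=0$ and
\[
u^{k+1}=r+\nabla\zeta_A\big(\tfrac12(q+\nabla\Psi_Q(u^k))\big)+(k+1)\sigma I .
\]
By induction, $u^{k+1}\ge u^k+\sigma I$. The traces $\tr\nabla\Psi_Q(u^k)$ are nondecreasing and lie in $[0,2n]$. So some $k\in\{1,\dots,N\}$ has $\tr[\nabla\Psi_Q(u^{k+1})-\nabla\Psi_Q(u^{k-1})]\le4n/N$. Then $u=u^k$ is stable, and \eqref{eq:mid} gives, with $\bar q=\nabla\Psi_Q(u)$,
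\begin{equation}\label{eq:swap}
\zeta_A(q)+\ip{r-u,q}\approx\zeta_A(\bar q)+\ip{r-u,\bar q}.
\end{equation}

\textit{Step 4: the lower bound.} Apply Step 3 to $q=q(p)$, where $p$ is a solution for $H_{A+B}(r+r^A)$. Use \eqref{eq:tan} at $(0,u)$ with trivial $J$, followed by \eqref{eq:conc} and \eqref{eq:swap}:
\[
\Psi_Q(A,r)\gtrsim H_B(u)+\zeta_A(q)+\ip{r-u,q}\ge H_{A+B}(r+r^A).
\]
The last step uses $p$ as a candidate in $H_B(u)$.

\textit{Step 5: the upper bound.} By the pigeonhole argument of Step 3, $(A,r+k\sigma I)$ is stable for some $1\le k\le N$. This shift changes both sides by $O(n/N)$, so assume that $S=(A,r)$ is stable. Let $J$ be a negligible approximation of $\nabla\xi_A(R)$, and put $q=\E[R\mid J]$. By \eqref{eq:mid}, $\E\zeta_A(R)\approx\E\zeta_A(q)$.

Apply Step 3 to $q$ to get $u=u(J)$. Let $p'$ be a solution for $H_B(u)$, and put $q'=q(p')$. Use \eqref{eq:tan} with $S'=(0,u)$, followed by \eqref{eq:gam}, \eqref{eq:swap} and \eqref{eq:sub}:
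\[
\Psi_Q(A,r)\lesssim\E\big[H_B(u)+\zeta_A(q)+\ip{r-u,q}\big]\approx\E\big[H_B(u)+\zeta_A(q')+\ip{r-u,q'}\big].
\]
The last bracket is the potential for $H_{A+B}(r+r^A)$ evaluated at $p'$.
\end{proof}

\subsection{Adaptive Posteriors Are Nearly Regular}\label{app:reg}
Let $Y$ have independent coordinates with the base law. If $E$ is measurable, $E'$ is convex and their distance is at least $\lambda$, then
\begin{equation}\label{eq:tal}
\Pr(Y\in E)\Pr(Y\in E')\le e^{-\lambda^2/C}.
\end{equation}
For bounded laws this follows from the convex distance inequality of Talagrand (1995, Theorem~4.1.1). For the normal law it follows from Gaussian isoperimetry.

Take $b=0$. For a network $G$ with weight matrix $A$, put $f(z)=(g_{ij}(z)/\sqrt d)_{ij\in G}$. For $y\in\mathbb R^G$ define the probability measure
\[
\nu_y(z)=\nu(z)\exp\Big\{\ip{y,f(z)}-\sum_{ij\in G}\mathsf k(f_{ij}(z))-\Lambda(y)\Big\}.
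\]
The normalizer $\Lambda$ is convex, and $\nabla\Lambda(y)=\E_{\nu_y}f$.

\begin{proposition}\label{prop:step}
Let $\nu$ have full support and be regular for $(\mu,B)$, and let $(\mu,A+B)$ be subcritical. Let $Y\in\mathbb R^G$ be drawn from the base law, and let $C_0$ be a constant. With probability at least $1-\eps^{C_0n}$, there is $y$ with $|y-Y|^2\le Cn\log(1/\eps)$ such that $\nu_y$ is regular for $(\mu,A+B)$.
\end{proposition}
\begin{proof}
Write $H=H_{A+B}$. The quantity $\cD_y(Q)=\KL(Q\|\nu_y)-\Lambda(y)$ is affine in $y$, with gradient $-\E_Qf$. Define
\begin{align*}
\cE&=\{y:|\Lambda(y)|\le n\omega(\eps)\},\\
\cC(s)&=\big\{y:|\Psi_Q(s)-H(s)|\le n\,\omega(\eps+\cD_y(Q)_+/n)\text{ for all }Q\big\}.
\end{align*}
Each $\cC(s)$ is an intersection of closed half-spaces.

\textit{Step 1: these sets are typical.} Let $\PP$ be the law under which $Z\sim\nu$ and $y$ consists of outcomes with parameters $f(Z)$. Then $\nu_y$ is the posterior. We claim that, for suitable moduli, $\cE^c$ and $\cE\setminus\cC(s)$ have $\PP$-probability at most $C\log(1/\eps)e^{-\eps n}$.

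Condition $\PP$ on any set of $y$ with probability at least $e^{-\eps n}$. By Lemma~\ref{lem:change}, Proposition~\ref{prop:hopf} and subcriticality, the conditional mean of $2\Lambda$ is $H(0)+O(n\omega(\eps))=O(n\omega(\eps))$. Applying this to the two tails of $\Lambda$ proves the claim for $\cE^c$.

For $y\in\cE\setminus\cC(s)$, choose a violating prior $Q_y$. Classify $y$ by the sign of the violation and by the dyadic size $x\in[\eps,1]$ of $\eps+\cD_y(Q_y)_+/n$. Suppose that some class has probability at least $e^{-\eps n}$. Let $\QQ$ draw $y$ from $\PP$ conditioned on that class, and then draw $Z\sim Q_y$. Since $y\in\cE$, we have $\KL(\QQ\|\PP)\le n\omega(x)$. Lemma~\ref{lem:change} and Proposition~\ref{prop:hopf} give
\[
\E_\QQ\Psi_{Q_y}(s)=H(s)-H(0)+O(n\omega(x)).
\]
This is a contradiction if the modulus defining $\cC(s)$ is large enough, which proves the claim.

Let $\cC_0$ be the intersection of the $\cC(\sigma I)$ over the multiples $\sigma$ of $\eps$ in $[0,1]$. Since $\eps\ge n^{-1/4}$, the sets $\cE\cap\cC_0$ and $\cC(s)$ have $\PP$-probability at least $1/2$. The relative entropy of the law of $y$ with respect to that of $Y$ is at most $Cn$. So each of these sets contains $Y$ with probability at least $e^{-Cn}$.

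\textit{Step 2: concentration.} By subcriticality and \eqref{eq:cent},
\begin{equation}\label{eq:small}
|\E_Qf|^2\le n\,\omega(\eps+\cD_y(Q)_+/n)\qquad\text{for all $y\in\cC_0$ and all $Q$.}
\end{equation}
Let $\lambda^2=C_1n\log(1/\eps)$ with $C_1$ large. Taking $Q=\nu_y$ in \eqref{eq:small} shows that $|\nabla\Lambda|^2\le n\omega(\eps)$ on $\cE\cap\cC_0$. By convexity, $\Lambda\ge-n\omega(\eps)$ within distance $2\lambda$ of $\cE\cap\cC_0$. With this modulus, the $\lambda$-neighborhood of $\{\Lambda<-n\omega(\eps)\}$ is a convex set at distance at least $\lambda$ from $\cE\cap\cC_0$.

An $\eps$-grid of the values of $s$ has at most $\eps^{-Cn}$ points. By \eqref{eq:tal} and a union bound, with probability at least $1-\eps^{C_0n}$ the point $Y$ lies outside that neighborhood, within $\lambda$ of $\cC_0$, and within $\lambda$ of $\cC(s)$ for every grid point $s$.

\textit{Step 3: regularity.} On this event let $y$ be the point of $\cC_0$ nearest to $Y$. Then $\Lambda(y)\ge-n\omega(\eps)$. Given $Q$, put $x=\eps+\KL(Q\|\nu_y)/n$. We have $\cD_y(Q)\le n\omega(x)$, so $|\E_Qf|^2\le n\omega(x)$ by \eqref{eq:small}. For a grid point $s$, choose $y_s\in\cC(s)$ within $2\lambda$ of $y$. Then
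\[
\cD_{y_s}(Q)=\cD_y(Q)+\ip{y-y_s,\E_Qf}\le n\omega(x).
\]
Hence $|\Psi_Q(s)-H(s)|\le n\omega(x)$. Lipschitz continuity extends this to all $s$.
\end{proof}

\begin{proposition}\label{prop:post}
Run any policy for $t\ge0$ batches, interspersed with Gaussian signals on all agents of bounded total precision. Let $\Pi$ be the posterior and $m$ its mean. Let $\eps=\eps_n\to0$. Outside an event of vanishing probability, the following holds. If, with center $m$,
\[
H_{B_t}(\sigma I)\le n(\eps+L\sigma^2)\ \text{ for all }\sigma\in[0,1],\qquad\sum_{i,j}(B_t)_{ij}\big|\E_\Pi Z_iZ_j^\top-m_im_j^\top\big|^2\le\eps n,
\]
then some $\nu$ is regular for $(m,B_t)$ and satisfies $\KL(\Pi\|\nu)\le n\omega(\eps)$.
\end{proposition}
\begin{proof}
Take a grid in $\Delta^n$ with mesh $C\eps$ and all coordinates at least $\eps$. It has at most $\eps^{-Cn}$ points. First run the policy on pure noise, so that the outcomes have the base law and the signals are standard normal. Fix a grid point $\mu$. Starting from $\otimes_i\mu_i$, apply Proposition~\ref{prop:step} to the batches $s=1,\dots,t$ in turn, for as long as $(\mu,B_s)$ is subcritical. This is legitimate because, given the past, $G_s$ and the current prior are fixed and $Y_s$ has the base law.

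Also put $v_i=d^{-1/2}\sum_s\sum_{j:ij\in G_s}Y_{s,ij}h\mu_j$. The contribution of batch $s$ to $v$ is a linear function of $Y_s$ with bounded operator norm and mean square $O(n)$. By \eqref{eq:tal}, $|v|^2\le Cn\log(1/\eps)$ except with probability $\eps^{C_0n}$.

For large $C_0$, all these steps succeed for every $\mu$ except with probability $\eps^n$. The true law of the history has relative entropy at most $Cn$ with respect to the pure noise law. So the true probability of failure is at most $C/\log(1/\eps)\to0$.

Now choose $\mu$ nearest to $m$. By hypothesis and monotonicity in $B$, every $(\mu,B_s)$ is subcritical. We obtain $y=(y_s)_{s\le t}$ and a prior $\nu$ that is regular for $(\mu,B_t)$, and hence for $(m,B_t)$. Stack the functions $f$ of all batches. Expanding $z_i^\top hz_j$ around $\mu$ gives
\[
\log\frac{\Pi(z)}{\nu(z)}=\text{const}+\ip{Y-y,f(z)}+\ip{v',z}+\sum_{i<j}(B_t)_{ij}\,z_i^\top k_{ij}z_j .
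\]
Here the $k_{ij}$ are bounded matrices that collect the cumulant terms. The array $v'$ collects $v$, $\log\pi-\log\mu_i$ and the signals, so $|v'|\le C\sqrt n\log(1/\eps)$ with probability tending to one.

Both $\Pi$ and $\nu$ satisfy \eqref{eq:cent} with $A=B_t$ and right side $n\omega(\eps)$. For $\Pi$ this is the hypothesis, and for $\nu$ it follows from regularity. By Cauchy--Schwarz,
\[
\KL(\Pi\|\nu)+\KL(\nu\|\Pi)=(\E_\Pi-\E_\nu)\log(\Pi/\nu)\le n\omega(\eps).\qedhere
\]
\end{proof}

\subsection{The Evolution of Beliefs}\label{app:dyn}
After batch $t$, append a signal of precision $x_tI$ on every agent. Here $x_t$ is uniform on $[\sigma_t,2\sigma_t]\subset(0,1]$, independently of the past and of $G_t$. Let $\Pi_t$ and $m_t$ be the resulting posterior and its mean. The \textit{history} at $t$ consists of everything observed earlier, together with $G_t$ and $x_t$.

Given the history, take $\mu=b=m_{t-1}$, and define
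\[
\rho_t(x)=n^{-1}\tr\nabla\Psi_{\Pi_{t-1}}(A_t,xI),
\]
using the actual outcome family. This function is nondecreasing with values in $[0,1]$. Put $r_0=r^{A_t}+x_tI$. Let $p_t$ be a solution for $H_{B_t}(r_0)$, and put $q_t=q(p_t)$. Let $\Phi_t^n$ be the potential for $H_{B_t}(r^{A_t})$.

\begin{proposition}\label{prop:dyn}
There is $\sigma_n^0\to0$ such that the following hold uniformly over policies whenever all $\sigma_t\ge\sigma^0_n$.
\begin{itemize}
\item[(a)] $\sum_{i,j}(A_t)_{ij}|\E_{\Pi_{t-1}}Z_iZ_j^\top-\mu_i\mu_j^\top|=o_P(n)$.
\item[(b)] Let $\varphi$ be continuous on $\Delta$. Let $w$ be a bounded array that is nearly negligible given the history; it may depend on the future. Then
\[
\sum_iw_i\big[\varphi(m_{t,i})-\bar\varphi(\mu_i,p_{t,i})\big]=o_P(n),\qquad\text{where }\bar\varphi(m,p)=\E\varphi(m^p).
\]
\item[(c)] For each $x\in(0,1]$, with $(\cdot)_+$ the positive part of each matrix,
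\[
\sup_p\big\{\Phi^n_t(p)-\Phi^n_t(p_t)+x\tr(q(p)-q_t)_+\big\}\le n\big[x\{\rho_t(x_t+x)-\rho_t(x_t)\}+x_t+o_P(1)\big].
\]
\end{itemize}
\end{proposition}
\begin{proof}
By a diagonal argument, it suffices to treat $\sigma_t$ bounded away from zero. By the Hardy--Littlewood maximal inequality, the condition
\begin{equation}\label{eq:lip}
|\rho_t(x)-\rho_t(x_t)|\le L|x-x_t|\quad\text{for all }x\ge0
\end{equation}
fails with probability at most an absolute constant times $1/(L\sigma_t)$. We work on the event that it holds for all batches so far, and let $L\to\infty$ after $n\to\infty$.

We prove by induction that the conclusion of Proposition~\ref{prop:post} holds for $\Pi_t$, for some $\eps_n\to0$, outside an event of vanishing probability. Its hypotheses are immediate at $t=0$. Assume the conclusion at $t-1$, and condition on a history for which it holds. Write $\Pi=\Pi_{t-1}$, $B=B_t$, $H=H_{B_t}$ and $S=(A_t,x_tI)$. Part (a) follows from \eqref{eq:cent}. Proposition~\ref{prop:hopf} gives, for every negligible $J$,
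\begin{equation}\label{eq:H}
\E\sup_{r,\kappa}\big|\Psi_{\Pi_J}(A_t,r,\kappa)-H(r+r^{A_t},\kappa)\big|=o(n).
\end{equation}

\textit{Step 1: part (c).} Suppose $q'$ is a subgradient at $r_0$ of a function that is within $\gamma n$ of $H$ on bounded profiles. By \eqref{eq:sand}, \eqref{eq:lip} and \eqref{eq:H},
\begin{equation}\label{eq:near}
\|q'-\nabla\Psi_\Pi(S)\|_1\le n\big[2L\alpha+(2\gamma+o(1))/\alpha\big]\qquad(0<\alpha\le\sigma_t).
\end{equation}
In particular, $\|q_t-\nabla\Psi_\Pi(S)\|_1=o(n)$. For $0\le w\le I$ and any $p$, \eqref{eq:H} and monotonicity of the gradient now give
\[
\Phi^n_t(p)+x\ip{w,q(p)}\le H(r_0+xw)\le H(r_0)+x\ip{w,q_t}+xn\{\rho_t(x_t+x)-\rho_t(x_t)\}+o(n).
\]
Also $H(r_0)\le\Phi^n_t(p_t)+x_tn$. Let $w_i$ project on the positive eigenspace of $q(p)_i-q_{t,i}$ to obtain (c).

\textit{Step 2: part (b).} Let $\chi(u)$ be twice the relative entropy of a bit with mean $u$ with respect to a fair bit. Fix $k\in[\frac14,\frac34]^K$ and take $\varphi(m)=\chi(k^\top m)$. Let $J=w\in\{0,1\}^n$ be negligible. Let the random set $\cI$ contain each agent independently with probability $\delta$. Set $\kappa_i=k$ if $i\in\cI$ and $w_i=1$, and make all other bits fair. We compute the effect of these bits on each side of \eqref{eq:H}.

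On the $\Psi$ side, use \eqref{eq:J} and the chain rule. Each informative bit contributes $\E\varphi(\tilde m_i)$, where $\tilde m_i$ is the posterior mean given the data, $J$ and the earlier bits. The event $i\in\cI$ is independent of $(w_i,\tilde m_i)$. The bits and $J$ carry information at most $C\delta n$. By \eqref{eq:lip} and Lemma~\ref{lem:stab} with $\sigma=\sqrt\delta$, the expected effect is
\[
\delta\,\E\sum_iw_i\varphi(m_{t,i})+O(\delta^{9/8}n)+o(n).
\]

On the $H$ side, the bits add $w_i\bar\varphi(\mu_i,p_i)$ to $F_i(p_i)$ for $i\in\cI$. They change $q(p)$ by a bounded array $e$ supported on $\cI$. Let $p'$ be a solution with the bits, and let $q'$ be its gradient profile. At either $p_t$ or $p'$, the fixed-point equation cancels the terms of the potential that are linear in $e$. What remains is $\pm\xi_B(e)$, whose expected size is $O(\delta^2n)$. Up to this error,
\[
\sum_{i\in\cI}w_i\bar\varphi(\mu_i,p_{t,i})\le H(r_0,\kappa)-H(r_0)\le\sum_{i\in\cI}w_i\bar\varphi(\mu_i,p'_i).
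\]
The function $H(\cdot,\kappa)$ is within $C|\cI|$ of $H$. So \eqref{eq:near} with $\alpha=\sqrt\delta$ gives $\E\|q'-q_t\|_1\le C\sqrt\delta\,n+o(n)$. The fixed-point equations give
\[
\sum_{i\in\cI}|p'_i-p_{t,i}|\le C\sum_j(B1_\cI)_j|q'_j-q_{t,j}|.
\]
Each $(B1_\cI)_j$ has mean $O(\delta)$ and variance $O(1/d)$, so this has expectation $O(\delta^{3/2}n)+o(n)$. As $\bar\varphi$ is Lipschitz in $p$, the expected effect on $H$ is
\[
\delta\,\E\sum_iw_i\bar\varphi(\mu_i,p_{t,i})+O(\delta^{3/2}n)+o(n).
\]

Equate the two effects, divide by $\delta$, and let $\delta\to0$ after $n\to\infty$. The sum in (b) then has mean $o(n)$. By linearity and approximation, this extends to all bounded, nearly negligible $w$. Multiplying $w$ by the sign of the sum preserves near negligibility, so the sum is $o(n)$ in $L^1$. Finally, the derivatives of $\chi(k^\top m)$ in $k$ at $k=(u,\dots,u)$ are the monomials in $m$ multiplied by derivatives of $\chi$ at $u$. Since $\chi$ is analytic and not a polynomial, our test functions span a dense subspace of $C(\Delta)$. This proves (b).

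\textit{Step 3: closing the induction.} Let $\sigma\in[0,1]$ depend on the data. Let $p'$ now be a solution for $H_B(\sigma I)$ with center $m_t$. Write $H'(\sigma I)$ for its value, and put $q'_i=q(m_{t,i},p'_i)$. The profile $p'=\sigma I+\nabla\xi_B(q')$ is nearly negligible. Gaussian precisions add, so for fixed $p'_i$ the means of $q(\mu_i^{p_{t,i}},p'_i)$ and $F(\mu_i^{p_{t,i}},p'_i)$ are
\[
\bar q_i=q(\mu_i,p_{t,i}+p'_i)-q_{t,i},\qquad\bar F_i=F(\mu_i,p_{t,i}+p'_i)-F(\mu_i,p_{t,i})-\ip{p'_i,q_{t,i}}.
\]
Apply (b), approximating $q$ and $F$ by polynomials and using \eqref{eq:mid} for the quadratic term. We get
\[
H'(\sigma I)=\xi_B(\bar q)+\ip{\sigma I-p',\bar q}+\sum_i\bar F_i+o_P(n).
\]
Because $p_t=r_0+\nabla\xi_B(q_t)$, the main term equals the potential for $H(r_0+\sigma I)$ at $p_t+p'$, minus $H(r_0)+\sigma\tr q_t$. By \eqref{eq:H}, \eqref{eq:near} and \eqref{eq:lip},
\[
H'(\sigma I)\le H(r_0+\sigma I)-H(r_0)-\sigma\tr q_t+o_P(n)\le L\sigma^2n+o_P(n).
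\]
Choosing $\sigma$ to maximize $H'(\sigma I)-L\sigma^2n$ gives the first hypothesis of Proposition~\ref{prop:post}, for some $\eps_n\to0$. The second follows from \eqref{eq:lip} and Lemma~\ref{lem:stab} with $\sigma=d^{-1/8}$ and trivial $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}
The function $\E\rho_t$ is bounded and monotone, and it does not depend on $\sigma_t$. After passing to a subsequence, we can therefore choose $\sigma_1,\sigma_2,\dots$ in turn, tending to zero so slowly that Proposition~\ref{prop:dyn} applies and
\begin{equation}\label{eq:slow}
\lim_{x\downarrow0}\limsup_{n\to\infty}\E\gamma_{n,t}(x)=0,\qquad\text{where }\gamma_{n,t}(x)=\rho_t(x_t+x)-\rho_t(x_t).
\end{equation}
All estimates are locally uniform in $(\pi,h)$, which covers varying parameters.

\begin{proof}[Proof of Part (i)]
Append the signals of Appendix~\ref{app:dyn}, which the policy ignores. Consider the countable family of bounded arrays generated from the entries of the $m_t$ and $p_t$ by rational polynomial operations and the maps $u\mapsto A_su$. Attach to each agent her values in all these arrays. Their empirical distribution is a random probability measure on a compact metrizable product space. Pass to a further subsequence and use Skorokhod's representation. We may then assume almost sure convergence of this measure, of the $\gamma_{n,t}(x)$ at rational $x$, and of the countably many error terms from Proposition~\ref{prop:dyn} used below.

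Fix a realization. Each array $u$ becomes a coordinate on the limit space, and these coordinates are dense in $L^2$. Define $\sA_su$ to be the coordinate $A_su$. Linearity, the operator norm bound and symmetry pass to the limit, and $\sA_s1=\tau_s$. The inequality $\E[u^2\sA_sv^2]\ge0$ also passes to the limit, so $\sA_s$ preserves positivity.

Let $M_t$ and $P_t$ be the limits of $m_t$ and $p_t$. Then $M_0=\pi$, because $\eta_n\to0$. Let $\cG_t$ be generated by $M_0,\dots,M_{t-1}$, by $P_1,\dots,P_t$, and by all $\sA_su$ with $s\le t$. By Lemma~\ref{lem:net}, a polynomial in these generators comes from an array that is nearly negligible given the history at $t$. Proposition~\ref{prop:dyn}(b) therefore gives Definition~\ref{def}(a). The fixed-point equation for $p_t$ gives Definition~\ref{def}(b).

Apply Proposition~\ref{prop:dyn}(c) to profiles that are continuous functions of finitely many coordinates. By density, for every bounded $P$ and rational $x\in(0,1]$,
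\[
\Phi_t(P)-\Phi_t(P_t)+x\,\E\tr\big(q_t(P)-q_t(P_t)\big)_+\le x\lim_n\gamma_{n,t}(x).
\]
By \eqref{eq:slow} and monotonicity, the right side is almost surely $o(x)$. This gives Definition~\ref{def}(c), so almost every realization is a plan.

By Proposition~\ref{prop:dyn}(a), the limit of $\psi_n$ is the mean composition of this random plan. A weighted disjoint union of two plans is a plan. So the compositions of plans form a convex subset of a finite-dimensional space, and such a set contains the mean.
\end{proof}

\begin{proof}[Proof of Part (ii)]
It suffices to construct policies along a further subsequence of any given subsequence. Use the policy of Section~\ref{sec:alg}, with $\sigma_t$ as above. Let $\delta\to0$ so slowly that there are at most $\sqrt n$ cells, the relative rounding errors vanish, and the smallest cell size divided by $d$ diverges.

\textit{Step 1: the networks.} In the random graph of Step 2, expected degrees are $(1+o(1))d_t$. Deleting $o_P(nd)$ edges makes all degrees at most $d_t$. While two units of degree are missing, at vertices $i$ and $j$ that may coincide, choose an edge $kl$ with neither end equal or adjacent to $i$ or $j$. Such an edge exists because $d=o(n)$. Replace it by $ik$ and $jl$. This reaches a regular graph after $o_P(nd)$ changes. Bernstein's inequality and a union bound over pairs of vertex sets now give
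\begin{equation}\label{eq:cut}
n^{-1}u^\top A_sv=\E[\bar u\,\sA_s\bar v]+o_P(1),
\end{equation}
uniformly over bounded arrays. Here $\bar u$ is the average of $u$ on each cell, viewed as a function of $X_s$.

\textit{Step 2: the precisions.} Assume inductively that
\begin{equation}\label{eq:track}
\sum_i\big|m_{t-1,i}-\E[M_{t-1}\mid X_t=c(i)]\big|=o_P(n),
\end{equation}
which holds for $t=1$. Let $t<T$. By \eqref{eq:cells} and \eqref{eq:cut}, we have $n^{-1}\Phi_t^n(p)=\Phi_t(p)+o_P(1)$, uniformly over bounded profiles that are constant on the cells of $X_t$. By its fixed-point equation and \eqref{eq:cut}, $p_t$ is within $o_P(n)$ of such a profile in $\|\cdot\|_1$.

Let $\hat p=\E[P_t\mid X_t]$. Since $P_t$ maximizes $\Phi_t$, and $p_t$ maximizes $\Phi^n_t$ up to $x_tn$, we have $\Phi_t^n(p_t)=\Phi_t^n(\hat p)+o_P(n)$. Let $n\to\infty$ and then $x\to0$ in Definition~\ref{def}(c) and in Proposition~\ref{prop:dyn}(c), using \eqref{eq:slow}. They give, respectively,
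\[
\tr\big(q_t-q(\hat p)\big)\le o_P(n),\qquad\tr\big(q(\hat p)-q_t\big)_+=o_P(n).
\]
Hence $\|q_t-q(\hat p)\|_1=o_P(n)$. The two fixed-point equations then give $\|p_t-\hat p\|_1=o_P(n)$.

\textit{Step 3: the beliefs.} Arrays of signs that are constant on cells are negligible. By Proposition~\ref{prop:dyn}(b) and Definition~\ref{def}(a), the empirical law of $m_t$ within a cell is thus close to the conditional law of $M_t$ in that cell. Precisely, their Wasserstein distance, averaged over cells, is $o_P(1)$. Also, $M_t$ is within $2\delta$ of $\E[M_t\mid X_{t+1}]$ in $L^1$. So the transportation problem in the sorting step has value $o_P(n)$, which is \eqref{eq:track} at $t+1$.

Finally, \eqref{eq:cut}, \eqref{eq:track} and Proposition~\ref{prop:dyn}(a) give $\psi_{n,t}\to\psi_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}
\begin{proof}[Proof of Part (i)]
The limits in $\eta$ exist because $V_n$ is monotone. Theorem~\ref{thm:rep}(ii) and \eqref{eq:out} give $\liminf_nV_n(\eta)\ge V^*$ for each $\eta>0$. Conversely, choose a subsequence and $\eta_n\to0$ along which $V_n(\eta_n)$ tends to $\lim_{\eta\downarrow0}\limsup_nV_n(\eta)$. By Theorem~\ref{thm:rep}(i), this limit is the value of a plan.
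\end{proof}

\begin{proof}[Proof of Part (ii)]
Write $\vartheta=(\pi,h)$. First, $V^*$ is upper semicontinuous. Indeed, if $\vartheta_k\to\vartheta$, choose $n_k\to\infty$ so that some policy with $\eta=1/k$ earns at least $V^*(\vartheta_k)-1/k$ at $\vartheta_k$. Then apply Theorem~\ref{thm:rep}(i) with varying parameters.

Next, consider any sequence of balls shrinking to $\vartheta$. We claim that some policies earn at least $V^*(\vartheta)-o(1)$ uniformly on these balls. Moving the parameter by $O(1/n)$ changes the joint law of types and data by $O(1/n)$ in relative entropy. So it suffices to consider a net of mesh $1/n$. By the minimax theorem, it then suffices to earn this amount on average under each prior on the net.

Run the plan-tracking policy for an optimal plan at $\vartheta$, using posterior means that average over the unknown parameter $\vartheta'$. Take $\sigma_t\ge d^{-1/16}$. Averaged over $x_t$, a further signal of precision $\sigma=d^{-1/8}$ moves these means by at most $n\sigma/\sigma_t$ in mean square. The parameter $\vartheta'$ has entropy $O(\log n)$. By Lemma~\ref{lem:stab}, revealing it moves the means by $o(n)$ in mean square. The proof of Theorem~\ref{thm:rep}(ii) therefore applies with $\vartheta'$ included in the history, at an additional sorting cost of $o_P(n)$. This proves the claim.

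It follows that for each $\vartheta$ and $k$ there is a fixed open ball around $\vartheta$ with the following property. For all large $n$, a single policy earns at least $V^*(\vartheta')-1/k$ at every $\vartheta'$ in the ball.

Finally, set aside an even number $n'$ of agents, with $d/n'\to0$ and $n'/n\to0$. They work only with each other, which affects output by $o(1)$. In the pilot, pair them once, and put $\hat Z_i=U_i(\eta)/\eta$. The average of the $\hat Z_i$ converges to $\pi$. The average of $\sqrt d\,Y_{ij}\hat Z_i\hat Z_j^\top$ over pilot pairs has variance $O(d/n')$ and converges to $\mathrm{diag}(\pi)\,h\,\mathrm{diag}(\pi)$. This gives a consistent estimate of $\vartheta$ that is independent of the remaining agents.

Exhaust the parameter space by compact sets $\Theta_k$, and cover $\Theta_k$ by finitely many of the balls above. Use the policy of the ball in which the estimate lies farthest from the boundary. With probability tending to one, uniformly on $\Theta_k$, this ball contains the true parameter. Let $k\to\infty$ slowly with $n$.
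\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
By Definition~\ref{def}(b), $P_t=p_tvv^\top$ for a scalar $p_t\ge0$. Put $G(p)=v^\top q(\pi,pvv^\top)v$ and $\gamma_t=\lambda^2(\tau_1+\dots+\tau_t)$. The derivative $G'(p)$ is the mean squared posterior variance of $v^\top Z$. So $G(0)=0$, $G'(0)=1$, and $0<G(p)<p$ for $p>0$.

If $M_{t-1}=\pi$, then Definition~\ref{def}(b) gives $\E p_t=\gamma_t\E G(p_t)$. When $\gamma_t\le1$, this forces $p_t=0$ and $M_t=\pi$. Hence $V^*=0$ if $\gamma_{T-1}\le1$.

Otherwise let $t<T$ be the first index with $\gamma_t>1$. Take any plan; one exists by Theorem~\ref{thm:rep}(i). For a small constant $p>0$,
\[
\Phi_t(pvv^\top)=\int_0^pG-pG(p)+\tfrac12\gamma_tG(p)^2=\tfrac12(\gamma_t-1)p^2+o(p^2)>\Phi_t(0).
\]
So $P_t$ is not almost surely zero, and $\E(v^\top M_t)^2>0$. Stop the plan at batch $t+1$, and replace its last network by $\sA_{t+1}=\tau_{t+1}\E[\,\cdot\mid\cG_{t+1}]$. The resulting plan has value $\frac12\lambda\tau_{t+1}\E(v^\top M_t)^2>0$. Implement it and pair at random in any remaining batches. Theorem~\ref{thm:value}(i) then gives $V^*>0$.
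\end{proof}

\end{document}
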